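# Stability of Möbius Interaction Models and the Removal Lemma, with Applications to Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dependogram displays one bar for each term of the Möbius transformation of a joint distribution, and short bars are read as absent interactions. The question studied is whether a distribution whose Möbius terms are small, for a given family of subsets, must be close to a distribution for which they are zero. Closeness is measured in total variation, uniformly over the marginals and their dimensions. The answer is positive for every hierarchical family, and this statement is equivalent to the hypergraph removal lemma. For a decomposable family with $\ell\ge2$ generators, terms of size $\delta$ allow a distance of exact order $\delta^{1/\ell}$. For every nondecomposable hierarchical family, no power of $\delta$ bounds the distance. A nonhierarchical family on four components is shown not to be stable at all. As an application, testing the absence of three-variable Lancaster interaction in an $m\times m\times m$ table takes a sample size of order $m^{5/3}$ at any fixed small distance, but $m^{2+o(1)}$ at the distance $\exp(-c\sqrt{\log m})$.

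**Keywords:** Dependogram, Lancaster interaction, Möbius transformation, removal lemma, sample complexity

## 1. Introduction

The Möbius transformation splits the hypothesis of mutual independence of $p$ random vectors into sub-hypotheses $\mu_B\equiv0$, one for each subset $B$ of at least two components. Bilodeau and Guetsop Nangue (2017) attached distance covariance and Hilbert-Schmidt statistics to these sub-hypotheses and displayed them in the dependogram of Genest and Rémillard (2004). The purpose of the display is to tell which interactions are present and which can be dropped. Data can at best show that a term is small. It is therefore natural to ask whether a distribution with some small terms is near a distribution in which those terms vanish.

For two components this is immediate, since the only term is the difference between the joint distribution and the product of its marginals. For three components, subtracting the interaction leaves a signed measure. Its negative part is small, but it is not clear that it can be removed cheaply without creating a new interaction.

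Models defined by vanishing Möbius terms are the additive models of Lancaster (1969), studied by Darroch and Speed (1983). Darroch (1974) pointed out that they constrain the lower order marginals. Tests and characterizations based on these terms are found in Sejdinovic et al. (2013), Böttcher et al. (2019) and Guella (2026). Gladkov et al. (2020) gave sufficient conditions for overlapping marginals to have a nonnegative extension. The closest stability results seem to be those of Alon et al. (2003) and Rubinfeld and Xie (2013), who bounded the distance to $k$-wise independence by Fourier coefficients on finite alphabets. There, the low order terms vanish and the high order terms are free to absorb a correction. In an interaction model the situation is reversed, and its uniform stability does not appear to have been considered.

Section 2 defines the models and their modulus of stability. Section 3 recalls the removal lemma of extremal combinatorics and extends it to unbounded functions. Section 4 contains the main results: hierarchical models are stable, their stability is equivalent to the removal lemma, and the modulus is a power exactly when the model is decomposable. An unstable model closes that section. Sample sizes for testing are derived in Section 5. All proofs are gathered in the appendix.

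## 2. Möbius Transformation and Interaction Models

Let $P$ be the distribution of $(Z^{(1)},\ldots,Z^{(p)})$, where $Z^{(j)}\in\mathbb R^{d_j}$, and let $P^{(C)}$ be its marginal on $C\subseteq[p]=\{1,\ldots,p\}$. Write $\mathcal I_p=\{B\subseteq[p]:|B|\ge2\}$. For $B\in\mathcal I_p$, the Möbius term $\mu_B$ is the Fourier transform of the signed measure
$$
\Delta_BP=\sum_{C\subseteq B}(-1)^{|B\setminus C|}\,P^{(C)}\otimes\bigotimes_{j\in B\setminus C}P^{(j)}.\tag{1}
$$
It is zero whenever one component in $B$ is independent of the others in $B$. The total variation norm is written $\|\cdot\|$ and is scaled to be the $L_1$ norm on densities.

A *pattern* is a nonempty family $\mathcal F\subseteq\mathcal I_p$. Its model $\mathcal N$ is the set of distributions $Q$ with $\Delta_BQ=0$ for all $B\in\mathcal F$. Define
$$
I(P)=\sum_{B\in\mathcal F}\|\Delta_BP\|,\qquad D(P)=\inf_{Q\in\mathcal N}\|P-Q\|,\qquad \omega(\delta)=\sup\{D(P):I(P)\le\delta\}.
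$$
The supremum runs over all dimensions $d_j$ and all distributions. The pattern is *stable* if $\omega(\delta)\to0$ as $\delta\to0$. Throughout, $c$ and $c'$ are positive constants which may change from line to line and depend only on $p$, unless otherwise indicated. Each product in (1) is a Lipschitz function of $P$, so that $I(P)\le cD(P)$. Stability concerns the opposite inequality.

A pattern is *hierarchical* if it contains every superset of each of its members. Its *generators* $C_1,\ldots,C_\ell$ are then the maximal members of $\mathcal I_p\setminus\mathcal F$. It is *decomposable* if the generators can be ordered so that, for each $i\ge2$, the set $R_i=C_i\cap(C_1\cup\cdots\cup C_{i-1})$ lies in one of $C_1,\ldots,C_{i-1}$. This is the terminology of log-linear models. A single sub-hypothesis $\mu_B\equiv0$, restricted to the components in $B$, is hierarchical. So is the absence of all interactions above a given order.

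Contingency tables play a central role. Let $X=X_1\times\cdots\times X_p$ be a product of finite nonempty sets with uniform probability $\nu$. Integrals, densities and norms of functions on $X$ refer to $\nu$. A *$C$-function* depends only on the coordinates in $C$, and a *$C$-set* is a set whose indicator is a $C$-function. Let $E_j$ average over coordinate $j$, and put
$$
g^{(C)}=\prod_{j\notin C}E_j\,g,\qquad \Pi_B=\prod_{j\in B}(1-E_j)\prod_{j\notin B}E_j .
$$
The operators $\Pi_B$, $B\subseteq[p]$, are self-adjoint and sum to the identity, and $\sum_B\|\Pi_Bg\|\le3^p\|g\|$. Moreover, $\Pi_Bg$ is a $B$-function, and it vanishes if $g$ is a $C$-function with $B\not\subseteq C$.

A distribution on $X$ is a *balanced table* if each $P^{(j)}$ is uniform. If $f$ is its density, then $\Pi_Bf$ is the density of $\Delta_BP$. When the categories of each component are coded by equidistant points, the population bars $\mathcal H_B^{2(\alpha)}$ and $\mathcal V_B^{2(\alpha)}$ of Bilodeau and Guetsop Nangue (2017) are both proportional to $\phi_B^2=\int(\Pi_Bf)^2$. Since $\|\Delta_BP\|\le\phi_B$, upper bounds on $\omega$ apply to these normalized bars. Every example below has $f\le4$, and hence $\phi_B^2\le c\|\Delta_BP\|$, so the negative results apply to them as well.

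## 3. Removal Lemmas

Let $C_1,\ldots,C_\ell$ be any subsets of $[p]$. The *covering cost* of a function $g\ge0$ on $X$ is
$$
\tau(g)=\min\Big\{\sum_{i=1}^\ell\int g_i:\ g_i\ge0\text{ is a }C_i\text{-function and }\sum_{i=1}^\ell g_i\ge g\Big\}.
$$
It is monotone, subadditive and positively homogeneous. The *removal function* is
$$
r(\delta)=\sup\{\tau(1_S):\ S=A_1\cap\cdots\cap A_\ell,\ A_i\text{ is a }C_i\text{-set},\ \nu(S)\le\delta\},
$$
where $X$ also varies. If $\sum g_i\ge1_S$, then the sets $\{g_i\ge1/\ell\}$ cover $S$. Thus, within a factor $\ell$, $\tau(1_S)$ is the least total measure that must be removed from the $A_i$ to make their intersection empty.

The hypergraph removal lemma states that
$$
r(\delta)\to0\quad\text{as }\delta\to0.\tag{2}
$$
For the three pairs in $[3]$, this is the triangle removal lemma of Ruzsa and Szemerédi (1978). The general case is due to Gowers (2007), and to Nagle et al. (2006) with Rödl and Skokan (2004). The form (2) is Theorem 1.13 of Tao (2006) when the $C_i$ are distinct and of equal size. Any list reduces to that case by adding to each $C_i$ private coordinates which take a single value.

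Marginal densities have no uniform bound, so a version of (2) for unbounded functions is needed. Write $a^-=\max(-a,0)$.

**Theorem 1** *For every $\varepsilon>0$, there is $K=K(p,\ell,\varepsilon)$ such that, on every $X$ and for every sum $a=\sum_{i=1}^\ell a_i$ of real $C_i$-functions,*
$$
\tau(a^-)\le\varepsilon\sum_{i=1}^\ell\|a_i\|+K\|a^-\|.
$$

The extensions of the removal lemma to unbounded weights by Conlon et al. (2015) and Dodos et al. (2018) assume a pseudorandom majorant. Theorem 1 concerns sums rather than products and needs no such assumption. Its proof separates large values from moderate ones, in the manner of Kadec and Pełczyński (1962). The large values are then divided into nearly disjoint pieces, each of which poses a problem with one coordinate fewer.

## 4. Stability

The results of this section are illustrated in Table 1.

| $p$ | Pattern $\mathcal F$ | Generators | $\omega(\delta)$ |
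|---|---|---|---|
| 3 | 12, 13, 23, 123 | none | at most $\delta$ |
| 3 | 13, 23, 123 | 12 | at most $\delta$ |
| 3 | 13, 123 | 12, 23 | of order $\delta^{1/2}$ |
| 3 | 123 | 12, 13, 23 | tends to 0, more slowly than any power |
| 4 | 12, 1234 | not hierarchical | at least $1/10$ |

Table 1: Moduli of stability for some patterns. Subsets are written without braces.

### 4.1 Hierarchical Patterns

A hierarchical pattern with at most one generator has $\omega(\delta)\le\delta$, as noted in the appendix. For the other hierarchical patterns, let $r$ be the removal function of the generators.

**Theorem 2** *Let $\mathcal F$ be hierarchical with $\ell\ge2$ generators.*

(i) *The pattern $\mathcal F$ is stable.*

(ii) *For all small $\delta$, $r(\delta)\le c\,\omega(3^p\delta)$.*

(iii) *If any two generators have at most one index in common, then $\omega(\delta)\le c\,r(\sqrt\delta)^{1/(2\ell+2)}$ for all small $\delta$.*

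Part (i) is deduced from the removal lemma, and part (ii) recovers the removal lemma from it. Part (iii) covers all models with pairwise interactions only. In particular, the stability of the three-variable Lancaster interaction and the removal of triangles have the same bounds, up to powers. By Fox (2011), in that case $D(P)\le\varepsilon$ as soon as $1/I(P)$ exceeds a tower of twos of height $O(\log(1/\varepsilon))$.

### 4.2 Rates

**Theorem 3** *Let $\mathcal F$ be hierarchical with $\ell\ge2$ generators. The following bounds hold for all small $\delta$.*

(i) *If $\mathcal F$ is decomposable, then $c\,\delta^{1/\ell}\le\omega(\delta)\le c'\delta^{1/\ell}$.*

(ii) *If $\mathcal F$ is not decomposable, then $\omega(\delta)\ge\exp\big(-c\sqrt{\log(1/\delta)}\big)$.*

The dividing line is the one found by Vorob'ev (1962) for the extension of consistent marginals, and his construction is used in (i). The proof of (ii) also shows the following for $\mathcal F=\{[p]\}$, $p\ge3$, and large $m$. If $\Lambda\subseteq\{1,\ldots,\lfloor m/2\rfloor\}$ contains no nonconstant arithmetic progression of length $p$, then
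$$
|\Lambda|/m\le c\,\omega(3^p/m).\tag{3}
$$
Hence, the stability of one bar of order $p$ already implies Szemerédi's theorem for progressions of length $p$.

### 4.3 A Nonhierarchical Pattern

The hierarchical assumption cannot simply be dropped from Theorem 2.

**Theorem 4** *If $p=4$ and $\mathcal F=\{\{1,2\},\{1,2,3,4\}\}$, then $\omega(\delta)\ge1/10$ for every $\delta>0$.*

In the example, the term of order four is zero and the term of order two is arbitrarily small. Nevertheless, no nearby distribution has both terms equal to zero.

## 5. Sample Sizes for Testing

Let $\mathcal F=\{[p]\}$, and consider independent observations from a distribution on $[m]^p$, not necessarily balanced. Let $n_D(m,\varepsilon)$ be the least sample size for which some test, possibly randomized, has level $1/3$ over all of $\mathcal N$ and power at least $2/3$ whenever $D(P)\ge\varepsilon$. Define $n_I(m,\varepsilon)$ in the same way with the alternative $I(P)\ge\varepsilon$. The null hypothesis leaves all lower order terms free.

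Diakonikolas and Kane (2016) proved that testing mutual independence on $[m_1]\times\cdots\times[m_k]$, at a small distance $\varepsilon$, takes a sample size of exact order
$$
\Big(\max_j m_j\prod_im_i\Big)^{1/3}\varepsilon^{-4/3}+\Big(\prod_im_i\Big)^{1/2}\varepsilon^{-2}.\tag{4}
$$
On $[m]^p$ this is $m^{p/2}\varepsilon^{-2}$. Part (i) of the next result adapts their method, and part (ii) depends on Theorem 2. The symbol $\asymp$ denotes equality up to constant factors.

**Theorem 5** *Let $p\ge3$. For all large $m$ and all small $\varepsilon$,*

(i) *$n_I(m,\varepsilon)\asymp m^{(2p-1)/3}\varepsilon^{-4/3}+m^{p/2}\varepsilon^{-2}$, with constants depending on $p$;*

(ii) *$n_D(m,\varepsilon)\asymp m^{(2p-1)/3}$, with constants depending on $p$ and $\varepsilon$.*

Testing the single highest order term thus costs a factor $m^{(p-2)/6}$ more than testing all terms together. One might expect the constant in (ii) to be a power of $\varepsilon$, as it is in (i) and in (4). This is false.

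**Theorem 6** *Let $p=3$. There is $c_0>0$ such that, with $\varepsilon_m=\exp(-c_0\sqrt{\log m})$,*
$$
n_D(m,\varepsilon_m)=m^{2+o(1)}.
$$

Since $\varepsilon_m=m^{-o(1)}$, no bound $n_D(m,\varepsilon)=O(m^a\varepsilon^{-b})$ with $a<2$ is possible, although the exponent of $m$ is $5/3$ for each fixed small $\varepsilon$. At the same separation, $n_I(m,\varepsilon_m)=m^{5/3+o(1)}$. Detecting an interaction and detecting a lack of fit of the model without that interaction are therefore problems of different difficulty.

## 6. Conclusion

Small Möbius terms can be set to zero by a small change of the distribution whenever they form a hierarchical pattern, whatever the marginals. The guarantee is a power of their size only for decomposable patterns. Already for one bar of order three, it is governed by the triangle removal lemma, and this affects the sample size needed to test the model.

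Three questions are left open. The stable nonhierarchical patterns have not been classified. For nondecomposable patterns, the polynomial comparison of $\omega$ with $r$ has been proved only under the condition of Theorem 2(iii). Finally, the serial case, in which the corrected distribution should remain stationary, has not been treated.

## Appendix A: Proofs

**Proof [Theorem 1]** Bounded values are treated first. Let $M\ge1$, $0<\eta\le1$ and $G=\{\max_i|a_i|\le M\}$. Then
$$
\tau(a^-1_G)\le2\ell\eta+\ell M(3M/\eta)^\ell\,r(\|a^-\|/\eta).\tag{5}
$$
Indeed, cut $[-M,M]$ into at most $3M/\eta$ intervals of length at most $\eta$. This partitions $G$ into at most $(3M/\eta)^\ell$ sets $S=\bigcap_i\{a_i\in J_i\}$, where the $J_i$ are among these intervals. If $a<-2\ell\eta$ somewhere on $S$, then $a\le-\eta$ on all of $S$, so that $\nu(S)\le\|a^-\|/\eta$. Summing over such sets gives $a^-1_G\le2\ell\eta+\ell M\sum1_S$, and (5) follows.

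The theorem is proved by induction on $p$. For $p=0$, $X$ is a point and $K=1$ suffices. For $p\ge1$, let $K'$ be valid for $p-1$ coordinates, at most $\ell$ sets, and $\varepsilon/2$. By homogeneity, assume $\sum\|a_i\|=1$, so that $\tau(a^-)\le1$. It suffices to find $\delta>0$ such that $\|a^-\|\le\delta$ implies $\tau(a^-)\le\varepsilon$, and to take $K=1/\delta$. An integer $L\ge2$ will be chosen at the end.

*Separation of large values.* By the pigeonhole principle, there is $M=L^s$, with $p(L+1)<s\le p(L+1)+L$, such that
$$
\sum_i\int|a_i|\,1\{M/L<|a_i|\le M\}\le1/L .
$$
Take $G$ as above for this $M$. Put $h_i=a_i1\{|a_i|>M\}$, $h=\sum h_i$, and
$$
e=\sum_i\Big(|a_i|\,1\{M/L<|a_i|\le M\}+\frac\ell L|h_i|\Big).
$$
Then $\tau(e)\le\|e\|\le(\ell+1)/L$. On $G$, $h=0$. Outside $G$, $\sum|h_i|>M$, and hence $|a-h|\le e$. Therefore,
$$
a^-\le a^-1_G+h^-+e,\qquad\|h^-\|\le\delta+(\ell+1)/L.\tag{6}
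$$

*Division of $h$.* A second use of the pigeonhole principle gives $T\in\{L,L^2,\ldots,L^L\}$ such that
$$
\sum_{i,j}\int|h_i|\,1\{(T/L)E_j|h_i|<|h_i|\le TE_j|h_i|\}\le p/L.\tag{7}
$$
Let $U_{ij}=\{|h_i|>TE_j|h_i|\}$. This is a $C_i$-set, it is empty if $j\notin C_i$, and $E_j1_{U_{ij}}\le1/T$ by Markov's inequality. Let $W_{ij}=U_{ij}\setminus\bigcup_{k<j}U_{ik}$ for $j\le p$, and let $W_{i,p+1}=X\setminus\bigcup_jU_{ij}$. Then
$$
h=b_1+\cdots+b_{p+1},\qquad b_j=\sum_ih_i1_{W_{ij}}.
$$

*The last piece is small.* Fix $i$, and write $g=|h_i|$, $g'=g1_{W_{i,p+1}}$, and $F_j=E_1\cdots E_j$, with $F_0$ the identity. Since $g'\le TE_jg$, one has $F_{j-1}g'\le TF_jg$. The set $N_j=\{F_{j-1}g'\le F_{j-1}g/L\}$ does not depend on the first $j-1$ coordinates, so that
$$
\int_{N_j}g'=\int_{N_j}F_{j-1}g'\le\|g\|/L.
$$
Outside $\bigcup_{j\le p}N_j$, the inequality $F_{j-1}g\le LTF_jg$ holds for every $j$. There, $g\le(LT)^p\|g\|<M$, which forces $g=0$. Thus $\|g'\|\le p\|g\|/L$, and summing over $i$ gives $\tau(|b_{p+1}|)\le p/L$.

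*The pieces are nearly disjoint.* Let $j<k\le p+1$. The function $b_j$ vanishes outside $U_j=\bigcup_iU_{ij}$, and $E_j1_{U_j}\le\ell/T$. Also, $|b_k|\le\sum_i|h_i|1_{X\setminus U_{ij}}$. From (7),
$$
\int\min(|b_j|,|b_k|)\le\frac pL+\frac TL\sum_i\int1_{U_j}E_j|h_i|\le\frac{p+\ell}L .
$$
The pointwise inequality $b_j^-\le h^-+\sum_{k\ne j}\min(|b_j|,|b_k|)$ now yields
$$
\|b_j^-\|\le\|h^-\|+p(p+\ell)/L.\tag{8}
$$

*Induction.* For $j\le p$, the sum $b_j$ involves only indices $i$ with $j\in C_i$. Fix $x_j$ and apply the induction hypothesis to the sets $C_i\setminus\{j\}$ for these $i$. As $x_j$ varies, the covering functions form $C_i$-functions. Averaging over $x_j$ gives
$$
\tau(b_j^-)\le\frac\varepsilon2\sum_i\|h_i1_{W_{ij}}\|+K'\|b_j^-\|.
$$
Sum over $j$ and use (6) and (8). For a constant $c$ depending on $p$ and $\ell$,
$$
\tau(a^-)\le\tau(a^-1_G)+\varepsilon/2+pK'\delta+c(K'+1)/L .
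$$
Choose $L$ to make the last term at most $\varepsilon/8$. This bounds $M$ independently of $X$ and $a$. Choose $\eta$ in (5) with $2\ell\eta\le\varepsilon/8$. By (2), $\delta$ can then be chosen so that $pK'\delta$ and the second term in (5) are each at most $\varepsilon/8$. ∎

Two lemmas connect covering costs with distributions.

**Lemma 7** *Let $\mathcal F$ be any pattern.*

(i) *Passing the components independently through Markov kernels preserves $\mathcal N$ and increases neither $I$ nor $D$.*

(ii) *For every $P$ and every $Q\in\mathcal N$, there is $Q'\in\mathcal N$ with $Q'^{(j)}=P^{(j)}$ for all $j$ and $\|P-Q'\|\le(p+1)\|P-Q\|$.*

(iii) *The supremum defining $\omega(\delta)$ can be restricted to balanced tables.*

By (i), the value of $D$ for a table does not depend on the space in which the table is embedded.

**Proof** A product of kernels commutes with the formation of each term in (1) and contracts total variation. This gives (i). For (ii), a maximal coupling provides a kernel which sends $Q^{(j)}$ to $P^{(j)}$ and moves the component with probability $\|P^{(j)}-Q^{(j)}\|/2$. Applying these kernels changes $Q$ by at most $p\|P-Q\|$.

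For (iii), let $\omega_0(\delta)$ be the restricted supremum, and let $I(P)\le\delta$. Each $P^{(j)}$ is the distribution of $\psi_j(U)$, where $\psi_j$ is a Borel map and $U$ is uniform on $[0,1]$. Apply the kernels given by the conditional distributions of $U$ given $\psi_j(U)$. The resulting $\tilde P$ on $[0,1]^p$ has uniform marginals, and the maps $\psi_j$ send it back to $P$. Hence $I(\tilde P)\le\delta$ and $D(P)\le D(\tilde P)$.

Cut $[0,1]$ into $m$ equal intervals, and redraw each coordinate uniformly in its interval. The distribution $P_m$ so obtained is the image, under a product of kernels, of a balanced table with $I\le\delta$. There is thus $Q_m\in\mathcal N$ on $[0,1]^p$ with $\|P_m-Q_m\|\le\omega_0(\delta)+1/m$. Now $P_m$ converges weakly to $\tilde P$, and a subsequence of $Q_m$ converges weakly to some $Q$. Convergence of characteristic functions shows that $Q\in\mathcal N$. Lower semicontinuity of the norm gives $\|\tilde P-Q\|\le\omega_0(\delta)$. ∎

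Let $\mathcal F$ be hierarchical, and let $V$ be the space of sums of $C_i$-functions over its generators. A balanced table belongs to $\mathcal N$ if its density is an element of $V$ plus functions of single coordinates, since $\Pi_B$ annihilates such functions for $B\in\mathcal F$. Conversely, if $\ell\ge1$, a balanced table in $\mathcal N$ has its density in $V$.

For a balanced table $P$ with density $f$, put $f_0=f-\sum_{B\in\mathcal F}\Pi_Bf$. Then
$$
f_0^{(j)}=1\ \text{ for all }j,\qquad\|f_0^-\|\le\|f-f_0\|\le I(P).\tag{9}
$$
If $\ell=0$ or $\ell=1$, then $f_0=1$ or $f_0=f^{(C_1)}$, respectively. It is a density in the model, and so $\omega(\delta)\le\delta$. For $\ell\ge2$, grouping the terms $\Pi_Bf$, $B\notin\mathcal F$, writes $f_0=\sum a_i\in V$ with $\sum\|a_i\|\le3^p$.

**Lemma 8** *Let $\mathcal F$ be hierarchical with $\ell\ge2$, let $P$ be a balanced table with density $f$, and let $t=\tau(f_0^-)$.*

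(i) *$D(P)\le c\,(I(P)+\sqrt t)$.*

(ii) *If $\mathcal F$ is decomposable, then $D(P)\le c\,(I(P)+t)$.*

(iii) *For every $a\in V$, $\tau(a^-)\le c\,(\|a-f\|+D(P))$.*

**Proof** Let $g=\sum g_i$ be an optimal cover of $f_0^-$, and let $F=f_0+g$. Then $F\in V$, $F\ge0$, $F^{(j)}=1+g^{(j)}$, and $\|F-f\|\le I(P)+t$. It remains to balance the marginals. A final normalization at most doubles the distance to $f$.

(i) Assume $\eta=\sqrt t<1$, the other case being trivial. Let $Y_j=\{g^{(j)}\le\eta\}$, so that $\nu(Y_j)\ge1-\eta$. Let $Y=\bigcap_jY_j$ and $H=F1_Y$. Then $H^{(j)}\le1+\eta$ and $\|H-f\|\le I(P)+t+p\eta$. Add to $H$ the nonnegative function
$$
1_Y\sum_j\big(1+\eta-H^{(j)}\big)\,\nu(Y_j)/\nu(Y),
$$
whose integral is at most $p(\eta+\|H-f\|)$. The $j$th marginal of the sum is constant on $Y_j$. After normalization, the sum is a balanced table on the product set $Y$, and it belongs to $\mathcal N$.

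(ii) First, $F=\sum b_i$ for some nonnegative $C_i$-functions $b_i$. To see this, write $F=\sum a_i$, and let $u$ be the minimum of $a_\ell$ over the coordinates in $C_\ell\setminus R_\ell$. These coordinates appear in no other term. Hence $b_\ell=a_\ell-u$ and $u+\sum_{i<\ell}a_i$ are nonnegative. Absorb the $R_\ell$-function $u$ into an earlier term and repeat.

Let $\beta_j=\sum_{i:j\in C_i}b_i^{(j)}$ and $\gamma_j=\min\beta_j$. Since $\beta_j-g^{(j)}$ is constant, $\int(\beta_j-\gamma_j)\le t$. Put $w_j=\gamma_j/\beta_j$, with $0/0=1$, and $\tilde b_i=b_i\prod_{j\in C_i}w_j$. Then
$$
\sum_i\|b_i-\tilde b_i\|\le\sum_j\int(1-w_j)\beta_j\le pt.
$$
The functions $\tilde\beta_j=\sum_{i:j\in C_i}\tilde b_i^{(j)}$ satisfy $\tilde\beta_j\le\gamma_j\le\beta_j$, so that $\|\gamma_j-\tilde\beta_j\|\le pt$. Therefore $\sum_i\tilde b_i+\sum_j(\gamma_j-\tilde\beta_j)$ is nonnegative, has constant marginals, and is within $(p+p^2)t$ of $F$. Its normalization belongs to $\mathcal N$.

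(iii) Let $q$ be the density of a balanced table on $X$ in $\mathcal N$. Since $a-q\in V$, the function $\Pi_B(a-q)$ vanishes unless $B$ lies in a generator. Since $q\ge0$, one has $a^-\le\sum_B|\Pi_B(a-q)|$. Thus $\tau(a^-)\le3^p\|a-q\|$, and Lemma 7(ii) completes the proof. ∎

**Proof [Theorem 2]** By Lemma 7(iii), only balanced tables need be considered. If $I(P)\le\delta$, then (9) and Theorem 1 give $\tau(f_0^-)\le3^p\varepsilon+K\delta$. Part (i) follows from Lemma 8(i), letting $\delta\to0$ and then $\varepsilon\to0$.

The other parts use the bound
$$
r(\delta)\ge\delta^{1/\ell}/2,\qquad0<\delta\le1.\tag{10}
$$
To prove it, let $m=\lceil\delta^{-1/\ell}\rceil$, $X_j=\mathbb Z_m^\ell$, and $A_i=\{x:\sum_{j\in C_i}x_{j,i}=0\}$. Their intersection $S$ has measure $m^{-\ell}\le\delta$. No generator contains another, so $(1_S)^{(C_i)}=m^{1-\ell}1_{A_i}$. Integrating a cover of $1_S$ over $S$ gives $m^{-\ell}\le m^{1-\ell}\sum\int g_i$. Hence $\tau(1_S)\ge1/m$.

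For (ii), let $S=\bigcap A_i$ be any intersection of $C_i$-sets with $\nu(S)\le\delta$. Replace $X_j$ by $X_j\times\{-1,1\}$, write $s_j$ for the sign, and let $\chi_i=\prod_{j\in C_i}s_j$. Define
$$
a=1-\frac1{\ell-1}\sum_i1_{A_i}\chi_i\in V,\qquad f=a+\frac1{\ell-1}1_S\chi_1 .
$$
At each point, at most $\ell-1$ of the $\chi_i$ remain in $f$, so that $0\le f\le2$. Each $\chi_i$ contains at least two signs, so $f$ is the density of a balanced table $P$. Moreover, $\|f-a\|\le\delta$, and hence $I(P)\le3^p\delta$.

If $x\in S$ and all signs equal one, then $a=-1/(\ell-1)$. Setting all signs to one in a cover of $a^-$ multiplies its cost by at most $2^p$. By Lemma 8(iii),
$$
\tau(1_S)\le2^p\ell\,\tau(a^-)\le c\,(\delta+\omega(3^p\delta)).
$$
Take the supremum over $S$. For small $\delta$, (10) allows the term $c\delta$ to be absorbed in the left side.

For (iii), each member of $\mathcal I_p\setminus\mathcal F$ lies in exactly one generator. Hence $f_0=\sum a_i$ with $a_i=f^{(C_i)}-1+1/\ell\ge-1$. Where $f_0<0$, every $|a_i|$ is at most $\ell$. Apply (5) with $M=\ell$ and $\eta=r(\sqrt\delta)^{1/(\ell+1)}\le1$. By (10), $\eta\ge\sqrt\delta$ for small $\delta$. Thus, if $I(P)\le\delta$,
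$$
\tau(f_0^-)\le c\,\big(\eta+\eta^{-\ell}r(\sqrt\delta)\big)=2c\eta,
$$
and Lemma 8(i) gives the result. ∎

**Proof [Theorem 3 and Equation (3)]** The lower bound in (i) follows from (10) and Theorem 2(ii). For the upper bound, take a balanced table with $I(P)\le\delta\le1$, and put $t=\tau(f_0^-)$ and $\eta=\delta^{1/\ell}$. Linear programming duality gives
$$
t=\max\Big\{\int f_0^-\pi:\ \pi\ge0,\ \pi^{(C_i)}\le1\text{ for all }i\Big\}.
$$
Take a maximizer which vanishes where $f_0\ge0$, and let
$$
\rho=\pi+\eta,\qquad\rho_*=\rho^{(C_1)}\prod_{i=2}^\ell\frac{\rho^{(C_i)}}{\rho^{(R_i)}}\le2^\ell\eta^{1-\ell}.
$$
The functions $\rho$ and $\rho_*$ have the same marginal on each generator. This follows by induction on $\ell$, because the last factor averages to one over $C_\ell\setminus R_\ell$ and $R_\ell$ lies in an earlier generator. Since $f_0\in V$,
$$
\eta-t=\int f_0\rho=\int f_0\rho_*\ge-2^\ell\eta^{1-\ell}\delta=-2^\ell\eta .
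$$
Hence $t\le(1+2^\ell)\delta^{1/\ell}$, and Lemma 8(ii) applies.

For (ii), join two indices by an edge if they lie in a common generator. A pattern is decomposable if and only if this graph has no chordless cycle of length at least four and every clique of size at least two lies in a generator (Beeri et al., 1983). Take either such a cycle or a minimal clique in $\mathcal F$, and call its vertex set $[k]$. The restriction of $\mathcal F$ to $[k]$ has as generators the edges of the cycle, or all subsets of size $k-1$ with $k\ge3$. Adding constant components to a distribution leaves $I$ unchanged and cannot decrease $D$. It suffices, therefore, to treat these two restricted patterns.

The constructions are standard ones from Ruzsa and Szemerédi (1978), Frankl and Rödl (2002) and Alon (2002). They use the following form of the theorem of Behrend (1946), given in Alon (2002). For $k\ge3$ and large $m$, there is $\Lambda_k\subseteq\{1,\ldots,\lfloor m/k\rfloor\}$ with
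$$
|\Lambda_k|\ge m\exp(-\kappa_k\sqrt{\log m}),\tag{11}
$$
in which $y_1+\cdots+y_{k-1}=(k-1)y_k$ only if all the $y_i$ are equal. The constant $\kappa_k$ depends only on $k$. Let $X=\mathbb Z_m^k$.

For the cycle, put $\Lambda=\Lambda_k$, $A_j=\{x_{j+1}-x_j\in\Lambda\}$ for $j<k$, and $A_k=\{x_k-x_1=(k-1)y\text{ for some }y\in\Lambda\}$. Then
$$
S=\{(x,x+y,\ldots,x+(k-1)y):x\in\mathbb Z_m,\ y\in\Lambda\}.
$$

For the clique, let $\Lambda\subseteq\{1,\ldots,\lfloor m/2\rfloor\}$ have no nonconstant progression of length $k$. The set $\Lambda_3$ is one choice. Put $A_j=\{\sum_i(i-j)x_i\in\Lambda\}$, which does not depend on $x_j$. On $S$, these $k$ sums form a progression modulo $m$ in $\Lambda$. Its second differences are multiples of $m$ smaller than $m$ in absolute value, so it is a progression of integers, and hence constant. Therefore,
$$
S=\Big\{x:\sum_ix_i=0,\ \sum_iix_i\in\Lambda\Big\},\qquad|S|=m^{k-2}|\Lambda|.\tag{12}
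$$

In both cases $\nu(S)\le1/m$, and a point of $S$ is determined by its coordinates in any one generator. Summing a cover over $S$ gives $\tau(1_S)\ge|S|/m^{|C_1|}=|\Lambda|/m$. Thus $r(1/m)\ge|\Lambda|/m$. Theorem 2(ii) now gives (3) and, with (11), part (ii). ∎

**Proof [Theorem 4]** Let $m$ be even. The four coordinates are $x,y\in[m]$, a sign $s$, and a vector $w\in\{-1,1\}^m$ with zero sum. The function
$$
f=(1+sw_x)(1+sw_y)=1+sw_x+sw_y+w_xw_y
$$
is the density of a balanced table $P$. Each term omits a coordinate, so $\Pi_{[4]}f=0$. Also, $\Pi_{\{1,2\}}f$ equals $1$ if $x=y$, and $-1/(m-1)$ otherwise. Hence $I(P)=2/m$.

Let $Q\in\mathcal N$ be a balanced table on the same space, with density $q$. For $\Psi=m1\{x=y\}sw_x$, one has
$$
E_1\Psi=sw_y,\qquad E_2\Psi=sw_x,\qquad E_1E_2\Psi=E_3\Psi=E_4\Psi=0.
$$
Thus $\Pi_{[4]}\Psi=\Psi-sw_x-sw_y$. Since $\Pi_{[4]}q=0$ and $q^{(\{1,2\})}=1$,
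$$
\int(sw_x+sw_y)\,q=\int\Psi q\le\int m1\{x=y\}\,q=1 .
$$
The function $sw_x+sw_y$ is bounded by $2$ in absolute value and equals $2$ almost surely under $P$. Hence $\|P-Q\|\ge1/2$, and Lemma 7(ii) gives $D(P)\ge1/10$. ∎

**Proof [Theorem 5]** The upper bound uses Lemma 2.3 in the arXiv version of Diakonikolas and Kane (2016). Suppose that one of two unknown probability vectors on $J$ points has Euclidean norm at most a known $b$. Then their equality can be tested against a distance $\varepsilon$, with error probabilities at most $1/3$, from $O(bJ/\varepsilon^2)$ draws of each. Repetition reduces the error probabilities to any fixed value.

Write $P_C=P^{(C)}\otimes\bigotimes_{j\notin C}P^{(j)}$. Let $P_+$ and $P_-$ be the averages of the $P_C$ over the sets with $p-|C|$ even and odd, respectively. Then $\Delta_{[p]}P=2^{p-1}(P_+-P_-)$. A draw from any of these distributions can be made from at most $p$ observations.

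Let $N\le m^{p-1}$ be a positive integer. For each $C$ appearing in $P_-$, choose $j\notin C$ and write $P_C=R_C\otimes P^{(j)}$. Draw $N$ points from $R_C$ and, independently, $m$ points from $P^{(j)}$. For a cell $x$, let $u_C(x)$ and $v_C(x)$ count the points in these two samples which agree with the corresponding coordinates of $x$. Split the cell uniformly at random into
$$
\sigma(x)=\sum_C(1+u_C(x))(1+v_C(x))
$$
subcells. This preserves $\|P_+-P_-\|$ and creates at most $2^{p+1}m^p$ cells.

If $Y$ is binomial with parameters $N$ and $\theta>0$, then $\mathbb E(1+Y)^{-1}\le1/(N\theta)$. By convexity of the square, the squared Euclidean norm of the split version of $P_-$ has expectation
$$
\mathbb E\sum_x\frac{P_-(x)^2}{\sigma(x)}\le2^{1-p}\sum_C\mathbb E\sum_x\frac{P_C(x)^2}{(1+u_C(x))(1+v_C(x))}\le\frac1{Nm}.
$$
With probability at least $0.99$, the cited lemma applies with $b=10(Nm)^{-1/2}$. The total sample size is $O(N+m+m^p(Nm)^{-1/2}\varepsilon^{-2})$. The choice $N=\min(m^{p-1},\lceil m^{(2p-1)/3}\varepsilon^{-4/3}\rceil)$ proves the upper bound in (i).

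For the lower bound, let $k=\lfloor m/2\rfloor$, and let $(U,W)$ take values in $[k]^{p-1}\times[k]$. Independently, draw signs $s_1,\ldots,s_{p-1}$ uniformly subject to their product being one. Let $P$ be the distribution of $Z^{(j)}=(U_j,s_j)$, $j<p$, and $Z^{(p)}=W$. If $U$ and $W$ are independent, then $P\in\mathcal N$.

In general, integrate $\psi(u,w)\prod_{j<p}s_j$, where $|\psi|\le1$, against $\Delta_{[p]}P$. Only $C=[p]$ and $C=[p-1]$ contribute. Maximizing over $\psi$ gives $I(P)\ge\|P_{UW}-P_U\otimes P_W\|$. A test for $I$ therefore yields a test of independence on $[k^{p-1}]\times[k]$, and (4) completes the proof of (i).

By Theorem 2, there is $\delta>0$ with $\omega(\delta)<\varepsilon$. Together with $I\le cD$, this gives $n_I(m,c\varepsilon)\le n_D(m,\varepsilon)\le n_I(m,\delta)$, and (ii) follows. ∎

**Proof [Theorem 6]** The signed measure $P_0=P-\Delta_{[3]}P$ is a Lipschitz function of the two-way marginals. Its plug-in estimate is thus within $\varepsilon/4$ of it, with probability at least $0.9$, from $O(m^2/\varepsilon^2)$ observations. Reject if this estimate is farther than $\varepsilon/4$ from $\mathcal N$, or if the test of Theorem 5(i), with separation $\varepsilon/2$ and error probabilities $0.1$, rejects. Under the null hypothesis, $P_0=P$. If $D(P)\ge\varepsilon$, then either $I(P)\ge\varepsilon/2$ or $P_0$ is farther than $\varepsilon/2$ from $\mathcal N$. Hence $n_D(m,\varepsilon)=O(m^2/\varepsilon^2)$.

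The lower bound uses two priors with matching moments, as in Wu and Yang (2016) and, for inequality constraints, Aliakbarpour et al. (2019). A related doubling of the vertices of a graph appears in Fei (2026).

*A family of tables.* Take $S\subseteq\mathbb Z_m^3$ from (12) with $\Lambda=\Lambda_3$, and put $\lambda=|\Lambda|/m$, so that $|S|=\lambda m^2$. Let $L_j(x)$ be the line through $x$ along which only coordinate $j$ varies. The lines $L_j(x)$, $x\in S$, partition $A_j$. Hence, a point of $S$ lies only on its own three lines, and any other point lies on at most two of all these lines.

Fix an integer $k\ge2$. For $i=0,\ldots,2k$, define
$$
\theta(i)=1+\frac{1-i}{2k},\qquad\zeta(i)=\theta(i)-\frac1{2k}\prod_{l=1}^k\Big(1-\frac i{2l-1}\Big).
$$
Then $0\le\theta\le3/2$, $\zeta(0)=1$, and $\zeta(i)=\theta(i)\le1$ for odd $i$. For even $i\ge2$, the product has absolute value $(i-1)!!\,(2k-i-1)!!/(2k-1)!!\le1$, while $1/(2k)\le\theta(i)\le1-1/(2k)$. Thus $0\le\zeta\le1$ throughout.

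Given integers $i_x\in\{0,\ldots,2k\}$, $x\in S$, generate $(y,s)\in\mathbb Z_m^3\times\{-1,1\}^3$ as follows, with $\chi_j=\prod_{l\ne j}s_l$.

1. Draw $y$ uniformly.
2. If $y=x\in S$, draw $s$ with density $1-\zeta(i_x)(\chi_1+\chi_2+\chi_3)/3$.
3. Otherwise, assign the observation to at most one line, each line $L_j(x)$ through $y$ having probability $1/2$. If it is assigned to $L_j(x)$, draw $s$ with density $1-2\theta(i_x)\chi_j/3$. If it is not assigned, draw $s$ uniformly.

The components $(y_j,s_j)$ form a balanced table $P$ with $2m$ categories each. For $y\notin S$, its density $f$ equals
$$
a(y,s)=1-\frac13\sum_{x\in S}\theta(i_x)\sum_{j=1}^31_{L_j(x)}(y)\,\chi_j(s).
$$
The function $a$ belongs to $V$, and $\|f-a\|\le\nu(S)=\lambda/m$.

*The priors.* Let the $i_x$ be independent and binomial with parameters $2k$ and $1/2$, conditioned to be odd under the first prior and even under the second. Under the first prior, $f=a$ and $P\in\mathcal N$.

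Under the second prior, $i_x=0$ with probability $2^{1-2k}$. With probability tending to one, this occurs for at least $4^{-k}|S|$ points $x$. At each of them, $a=-1/(2k)$ when all signs equal one. Any two coordinates determine $x$, so that $\tau(a^-)\ge4^{-k}|S|/(2k(2m)^2)$. For large $m$, Lemma 8(iii) then gives $D(P)\ge c_k\lambda$, with $c_k>0$ depending only on $k$.

*Indistinguishability.* Let $n\le m^{2-3/k}$, and reveal the assignments together with the observations. The positions $y$ and the assignments have a distribution which does not depend on the $i_x$. Consider the event that, for some $x\in S$, at least $k$ observations are assigned to its lines or at least two have $y=x$. Its probability is at most
$$
m^2\big[(3n/(2m^2))^k+(n/m^3)^2\big]\to0 .
$$
Outside this event, the conditional likelihood of the signs is a product over $x\in S$ of polynomials in $i_x$ of degree at most $(k-1)+k<2k$. Any such polynomial $R$ satisfies $\sum_i(-1)^i\binom{2k}iR(i)=0$, so it has the same mean under both priors. The two marginal distributions of the sample are therefore at distance $o(1)$ in total variation.

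It follows that $n_D(2m,c_k\lambda)>m^{2-3/k}$ for large $m$. The same holds with $2m+1$ categories, one of which is left empty. Take $c_0=2\kappa_3$. By (11), $\varepsilon_{2m+1}\le\varepsilon_{2m}\le c_k\lambda$ for large $m$. Since $k$ is arbitrary, $n_D(m,\varepsilon_m)\ge m^{2-o(1)}$. ∎
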